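\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\Ker}{\mathsf{Ker}}
\DeclareMathOperator{\Img}{\mathsf{Im}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dr}{\mathcal{D}'}
\newcommand{\Sr}{\mathcal{S}'}
\newcommand{\Cinf}{\mathcal{C}^\infty}

\begin{document}

\title[Canonical Controller]{The Canonical Controller from a Single Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Shankar's theorem on the achievable subsystems of a linear distributed system with constant coefficients. If the signal space is an injective module, then each system between the hidden and manifest behaviours of the variables to be controlled is achieved by exactly one controller between the corresponding behaviours of the control variables. Existence and uniqueness are read off together from one equation. The original assumption that the signal space is also a cogenerator is not needed, so the theorem applies to temperate distributions, and in particular to temperate electro-magnetic fields.
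\end{abstract}

\maketitle

{\tiny Keywords: Canonical controller; Implementability; Injective signal spaces.}

{\tiny Mathematics Subject Classification: 93B25, 93C20}

\section{introduction}

This paper gives a short, self-contained proof of the main result of Shankar \cite[Theorem 2.1]{sh}, on the existence and uniqueness of controllers for systems of linear partial differential or difference equations with constant coefficients. The signal space there is an injective cogenerator. Here it need only be injective.

In the theory of Willems \cite{w}, a system is its set of trajectories, and a controller is a further set of equations that these trajectories are made to obey. Usually the controller may involve only some of the variables, denoted $c$, while the aim is to restrict the others, denoted $w$. The $w$ that occur with some $c$ form the manifest behaviour, and those that occur with $c=0$ form the hidden behaviour. Willems and Trentelman \cite{wt} showed, for ordinary differential equations, that the achievable systems are those between the two. Van der Schaft \cite{sc} introduced the canonical controller, which consists of all the $c$ compatible with some desired $w$. It is studied further in \cite{jwbt,jps}, and the $n$-D problem in \cite{r,tn}. Recently, Borisevich \cite{bo} has treated implementation by means of lattice identities between modules of equations.

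Shankar's theorem includes uniqueness: only one controller between the hidden and manifest behaviours of $c$ achieves a given system. Its proof in \cite{sh} has three stages. Exact sequences identify the modules of laws of the hidden and manifest behaviours. A bijection is then set up between two intervals of submodules. Finally, this bijection is carried back to trajectories by the duality between submodules and systems, and it is this duality that calls for a cogenerator.

We instead write the plant as $Rw=Sc$, and compare a desired system $K$ with a controller $C$ in the common target of $R$ and $S$. Within the bounds just described, $C$ achieves $K$ precisely when
\[
RK=SC,
\]
and the only solution of this equation is $C=S^{-1}(RK)$. One application of the definition of injectivity shows that this solution is a system. The exact sequences, the bijection of submodules and the duality all drop out. So does the separate verification, by subtracting trajectories as in the approach of \cite{sc,jwbt}, that the canonical controller works: the line that proves uniqueness proves this too.

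The ingredients are classical. The controller is van der Schaft's, the correspondence between $K$ and $C$ is a concrete case of Goursat's lemma (see \cite{l}), and Lemma 2.1 is the usual argument for eliminating variables over an injective module (see \cite{o}). The contribution is the shorter route, together with the weaker hypothesis that it permits. None of these works is invoked in the proof, which consists of Lemma 2.1 and the few lines after Theorem 2.1. The remainder of the paper draws consequences, shows that injectivity is necessary when the signal space is faithful, and illustrates the result with the Maxwell equations.

\section{achievable subsystems and their controllers}

Let $A$ be the ring $\C[\partial_1,\ldots,\partial_n]$ of differential operators, or the ring $\C[\sigma_1,\ldots,\sigma_n]$ of difference operators; any commutative Noetherian ring would serve equally well. The signal space is an $A$-module $\F$. We write elements of $A^k$ as rows and elements of $\F^k$ as columns. A \emph{system} in $\F^k$ is a submodule of the form
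\[
\Ker_\F(N)=\{f\in\F^k \mid pf=0 \text{ for all } p\in N\},
\]
where $N$ is a submodule of $A^k$, whose elements are called laws. A matrix $T$ over $A$ acts on columns of signals. We write $\Ker T$ and $\Img T$ for its kernel and image, and $T^{-1}V$ for the preimage of a set $V$.

The module $\F$ is \emph{injective} if every $A$-linear map to $\F$ from a submodule of an $A$-module extends to the whole module. An injective module is a \emph{cogenerator} if every nonzero module has a nonzero map to it. The spaces $\Dr$ and $\Cinf$ on $\R^n$, and $\C^{\N^n}$ in the difference case, are injective cogenerators \cite{o}. The space $\Sr$ of temperate distributions is injective, but not a cogenerator (see \cite{sv}). These facts serve only to supply examples.

\medskip

Let the plant be the system $B=\Ker_\F(P)\subset\F^{k_w+k_c}$. Choose $\ell$ generators of $P$, and arrange them as the rows of a matrix $(R,\,-S)$, where $R$ has $k_w$ columns and $S$ has $k_c$. Then
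\[
B=\{(w,c)\mid Rw=Sc\}.
\]
As in \cite{sh}, let $\pi_w,\pi_c$ be the two projections, and let $\iota_w(w)=(w,0)$, $\iota_c(c)=(0,c)$. The hidden and manifest behaviours are, by definition,
\begin{equation}\label{four}
\begin{aligned}
\iota_w^{-1}(B)&=\Ker R, &\qquad \pi_w(B)&=R^{-1}(\Img S),\\
\iota_c^{-1}(B)&=\Ker S, &\qquad \pi_c(B)&=S^{-1}(\Img R).
\end{aligned}
\end{equation}
A \emph{controller} is a system $C\subset\F^{k_c}$. It \emph{achieves} the set of $w$ that remain when its laws are added to those of the plant, namely
\[
\{w \mid (w,c)\in B \text{ for some } c\in C\}=R^{-1}(SC).
\]
The control problem is therefore the following.

\medskip
\emph{Given a system $K\subset\F^{k_w}$, find the systems $C$ for which $K=R^{-1}(SC)$.}
\medskip

We begin by writing down laws for the natural candidate.

\begin{lemma}
Let $\F$ be injective, and let $K=\Ker_\F(N)$ be a system in $\F^{k_w}$. Then $S^{-1}(RK)$ is the system $\Ker_\F(M)$, where
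\[
M=\{xS \mid x\in A^\ell,\ xR\in N\}.
\]
\end{lemma}

\noindent Proof: If $Sc=Rw$ with $w\in K$, then $xSc=xRw=0$ whenever $xR\in N$. So $c\in\Ker_\F(M)$.

Conversely, let $c\in\Ker_\F(M)$. The rule
\[
xR+p\ \longmapsto\ xSc \qquad (x\in A^\ell,\ p\in N)
\]
is a well defined $A$-linear map from a submodule of $A^{k_w}$ to $\F$, because $xR+p=0$ implies $xR\in N$, and so $xSc=0$. Extend it to $A^{k_w}$, and let $w$ be the column of its values on the standard basis. Then $(xR+p)w=xSc$ for all $x$ and $p$. Setting $x=0$ gives $w\in K$, and setting $p=0$ gives $Rw=Sc$. \hspace*{\fill}$\square$

\begin{theorem}
Let $\F$ be an injective $A$-module, and $B\subset\F^{k_w+k_c}$ a system. Every system $K$ with $\iota_w^{-1}(B)\subset K\subset\pi_w(B)$ is achieved by exactly one controller $C$ with $\iota_c^{-1}(B)\subset C\subset\pi_c(B)$, namely $C=S^{-1}(RK)$.
\end{theorem}

\noindent Proof: Let $T$ be a linear map, and let $U\supset\Ker T$ and $V\subset\Img T$ be submodules. Then $T^{-1}(TU)=U$ and $T(T^{-1}V)=V$, so that $U=T^{-1}V$ if and only if $TU=V$.

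By \eqref{four}, the bounds on $K$ and $C$ say that
\[
K\supset\Ker R,\quad SC\subset\Img R,\qquad\text{and}\qquad C\supset\Ker S,\quad RK\subset\Img S.
\]
Taking first $T=R$ and then $T=S$, we obtain, for every submodule $C$ within its bounds,
\begin{equation}\label{chain}
K=R^{-1}(SC)\iff RK=SC\iff C=S^{-1}(RK).
\end{equation}
The left side says that $C$ achieves $K$. The submodule $S^{-1}(RK)$ on the right does lie within the bounds, as $0\in RK\subset\Img R$, and it is a system by Lemma 2.1. \hspace*{\fill}$\square$

\medskip

\noindent Remark 2.1: Theorem 2.1 of \cite{sh} is the case in which $\F$ is also a cogenerator. Each of the four inclusions in the statement accounts for one of the four implications in \eqref{chain}. In particular, for any $A$-module $\F$, the implication from $K=R^{-1}(SC)$ to $RK=SC$ requires only that $C\subset\pi_c(B)$.

\medskip

The set $S^{-1}(RK)$ consists of those $c$ for which $(w,c)\in B$ for some $w\in K$. Thus the controller of the theorem is, by definition, the canonical controller of \cite{sc}. Its known property of being least restrictive (see \cite[Proposition 5]{jps}) also follows at once.

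\begin{corollary}
Let $\F$ be injective. A system $K$ is achievable if and only if $\iota_w^{-1}(B)\subset K\subset\pi_w(B)$. In that case, $S^{-1}(RK)$ contains every controller $C'\subset\pi_c(B)$ that achieves $K$.
\end{corollary}

\noindent Proof: The bounds are sufficient by the theorem. They are necessary by \eqref{four}, as $0\in SC\subset\Img S$ for every controller $C$. If $C'\subset\pi_c(B)$ achieves $K$, then $SC'=RK$ by Remark 2.1, and hence $C'\subset S^{-1}(RK)$. \hspace*{\fill}$\square$

\medskip

A cogenerator is needed only to turn this statement about trajectories into the minimality of laws proved in \cite[Corollary 2.2]{sh}.

\begin{corollary}
Let $\F$ be an injective cogenerator, let $K=\Ker_\F(N)$ be achievable, and let $M$ be as in Lemma 2.1. If a controller $\Ker_\F(M')\subset\pi_c(B)$ achieves $K$, then $M\subset M'$.
\end{corollary}

\noindent Proof: Otherwise there is a nonzero map $(M+M')/M'\to\F$, and it extends to $A^{k_c}/M'$. Its values on the images of the standard basis form an element of $\Ker_\F(M')$ that is not in $\Ker_\F(M)=S^{-1}(RK)$. This contradicts Corollary 2.1. \hspace*{\fill}$\square$

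\medskip

\noindent Example 2.1: Let $\F=\Sr(\R)$, let the plant be $w=c$, and let $K=0$. The unique controller is $C=0$. By the Fourier transform, it is the kernel of $(\frac{d}{dt}-1)^j$ for every $j\geqslant1$. The ideals generated by these operators intersect in $0$, so $C$ has no smallest module of laws. Thus Corollary 2.2 fails for $\Sr$, although Theorem 2.1 holds.

\medskip

The remaining hypothesis of the theorem cannot be weakened if $\F$ is faithful, that is, if no nonzero element of $A$ annihilates $\F$. To see this we use Baer's criterion \cite{ba}: $\F$ is injective provided that every $A$-linear map from an ideal of $A$ to $\F$ has the form $a\mapsto af$ for some $f\in\F$.

\begin{proposition}
Let $\F$ be a faithful $A$-module. If the conclusion of Theorem 2.1 holds for every plant $B$, then $\F$ is injective.
\end{proposition}

\noindent Proof: Let $\phi$ be an $A$-linear map from the ideal $(a_1,\ldots,a_\ell)$ to $\F$. Let $R$ be the column of the $a_i$, and $S$ the identity matrix. Then $K=\F=\pi_w(B)$ is achieved by some controller $\Ker_\F(M')\subset\pi_c(B)$, and Remark 2.1 gives $\Ker_\F(M')=\Img R$. For $x\in M'$, the element $xR$ of $A$ therefore annihilates $\F$, and so is $0$. Hence the column $g$ of the $\phi(a_i)$ satisfies $xg=\phi(xR)=0$ for all $x\in M'$. It follows that $g=Rf$ for some $f\in\F$, which says that $\phi(a)=af$ on the ideal. \hspace*{\fill}$\square$

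\section{control of temperate electro-magnetic fields}

We return to the example of \cite[Section 3]{sh}, where the signals are smooth functions or distributions on $\R^4$. Theorem 2.1 allows us also to take $\F=\Sr(\R^4)$.

Let $w=(\mathbf E,\mathbf B)$ be the field, $c=(\rho,J)$ its sources, and $\mathtt c$ the speed of light. Put
\[
R_0w=\Big(\nabla\cdot\mathbf B,\ \ \nabla\times\mathbf E+\frac1{\mathtt c}\,\partial_t\mathbf B\Big),\qquad
R_1w=\frac1{4\pi}\Big(\nabla\cdot\mathbf E,\ \ \mathtt c\,\nabla\times\mathbf B-\partial_t\mathbf E\Big).
\]
In Gaussian units, the Maxwell equations read $R_0w=0$, $R_1w=c$. They define the plant $B$ with
\[
R=\begin{pmatrix}R_0\\R_1\end{pmatrix},\qquad S=\begin{pmatrix}0\\I\end{pmatrix}.
\]
By \eqref{four}, the hidden behaviour of $w$ is the system $\Ker R$ of vacuum fields, and its manifest behaviour is $\Ker R_0$. As $\Ker S=0$, the lower bound on the controller is automatic.

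Hence every system $K$ of temperate fields with $\Ker R\subset K\subset\Ker R_0$ is achieved by exactly one subsystem of the possible sources $\pi_c(B)$. This subsystem is $S^{-1}(RK)=R_1K$, the set of charges and currents of the fields in $K$, and Lemma 2.1 gives its differential equations.

\end{document}
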